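\documentclass[final]{siamart190516}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[nocompress]{cite}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The best positive definite $(2,2)$-block for block-diagonal preconditioning of symmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{The best positive definite $(2,2)$-block}{}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Let $A$ be a real, symmetric, nonsingular $2\times2$ block matrix with positive definite $(1,1)$-block $A_{11}$ and with $(2,2)$-block of order $n$. When the latter block vanishes, the block-diagonal Schur-complement preconditioner makes MINRES terminate in three iterations. Southworth and Olivier showed that this fails in general, and asked whether some other $(2,2)$-block is optimal. We study all preconditioners $\diag(A_{11},X)$ with $X$ symmetric positive definite, as MINRES and CG require. For every such $A$ there is an $X$ that gives termination, in exact arithmetic, within $\log_2 n+O(\sqrt{\log n})$ iterations. The leading term is sharp: for some positive definite and some quasi-definite matrices, every $X$ needs more than $\log_2n$ iterations for some right-hand side. The proof rests on a description of all spectra that can be attained by varying $X$, valid when $A_{12}$ has full column rank. If the Schur complement is also definite, the description is given by Horn's inequalities. Under the same rank assumption, we determine which pairs of spectra can occur for block-diagonal and block-triangular preconditioners that share their diagonal blocks.
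\end{abstract}

\section{Symmetric $2\times2$ block preconditioners}\label{sec:intro}

Suppose that $A\mathbf{x}=\mathbf{b}$ is to be solved, where
\begin{align}\label{eq:A}
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad A_{11}\in\R^{m\times m},\quad A_{22}\in\R^{n\times n}.
\end{align}
\emph{Throughout, $A$ is real, symmetric and nonsingular, and $A_{11}$ is symmetric positive definite (SPD).} This covers SPD systems as well as stabilized and regularized saddle-point systems \cite{BGL}. Put
\[
K:=A_{21}A_{11}^{-1}A_{12},\qquad S:=A_{22}-K .
\]
The Schur complement $S$ is nonsingular. The matrix $K$ is positive semidefinite, and is definite exactly when $A_{12}$ has full column rank. The block-diagonal and block-triangular preconditioners with $(2,2)$-block $X$ are
\[
D_X:=\begin{bmatrix}A_{11}&0\\0&X\end{bmatrix},\qquad
L_X:=\begin{bmatrix}A_{11}&0\\A_{21}&X\end{bmatrix}.
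\]
The main attraction of $D_X$ is that, for SPD $X$, it can be used with MINRES \cite{PS}, or with CG if $A$ is SPD.

Write $\sigma(\cdot)$ for the list of eigenvalues with multiplicity, and $\#(\cdot)$ for the number of distinct eigenvalues. For SPD $X$ the matrix $D_X^{-1}A$ is diagonalizable. In exact arithmetic these methods therefore terminate within $\#(D_X^{-1}A)$ iterations, and need that many for some right-hand side. The best count that any such $(2,2)$-block can guarantee is
\[
\mu(A):=\min\big\{\#(D_X^{-1}A)\;:\;X\text{ SPD}\big\}.
\]
We first recall what is known for the standard choices of $X$.

\begin{proposition}[Standard $(2,2)$-blocks]\label{prop:known}
\text{ }
\begin{enumerate}
\item GMRES preconditioned with $L_S$ terminates within two iterations \cite{MGW,Ipsen}.
\item If $A_{22}=0$, then $\#(D_{-S}^{-1}A)\le3$, so $\mu(A)\le 3$ \cite{MGW}.
\item If $A_{22}\ne0$, the number of distinct eigenvalues produced by $X=\pm S$ or $X=\pm A_{22}$ can grow linearly with $n$ \cite{SO}.
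\item If $A$ is SPD, then $X=A_{22}$ minimizes the spectral condition number of $D_X^{-1}A$ \cite{ELS}.
\end{enumerate}
\end{proposition}

Having proved the third statement, Southworth and Olivier asked whether the Schur complement retains any optimality in a block-diagonal preconditioner, or whether another operator should take its place \cite[\S2.1]{SO}. They also pointed out that the right notion of optimality is unclear. We treat the symmetric case by finding every spectrum that an SPD block $X$ can produce. Any criterion that depends only on eigenvalues then becomes an optimization problem over an explicit set. For finite termination, the criterion behind the first three statements above, we obtain
\begin{align}\label{eq:main}
\max_A\mu(A)=\log_2n+O(\sqrt{\log n}),
\end{align}
where the maximum is over all matrices \eqref{eq:A} with $n$ fixed and $m$ arbitrary.

Most eigenvalue analyses of block-diagonal preconditioners fix the blocks, usually as exact or approximate Schur complements, and enclose the resulting spectrum; see \cite{AN,SdS} and, for recent work with more blocks, \cite{BG,BB}. Two eigenvalues can be achieved by an SPD preconditioner that is not block diagonal \cite{PP}. Block-diagonal and block-triangular iteration counts are known to differ by a factor of about two when $A_{22}=0$ \cite{FRSW} or $X=A_{22}$ \cite{SSR}. We know of no earlier description of the attainable spectra, and of no earlier determination of the growth of $\mu$.

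Our main external tool is the solution of Horn's problem \cite{Horn} by Klyachko \cite{Kl98} and Knutson and Tao \cite{KT}, with its multiplicative form \cite{Kl00,AMW}. Call three lists $\alpha,\beta,\gamma\in\R^n$ a \emph{Horn triple} if they are the spectra of $H_1$, $H_2$ and $H_1+H_2$ for some real symmetric $H_1,H_2$.

\begin{proposition}[Horn triples]\label{prop:horn}
\text{ }
\begin{enumerate}
\item The Horn triples with nonincreasing lists form a closed convex polyhedral cone, defined by the trace identity and Horn's inequalities \cite[Theorems 1 and 3]{Fulton}.
\item The triple $(\alpha,\beta,\gamma)$ is a Horn triple if and only if $e^\alpha,e^\beta,e^\gamma$ are the spectra of $P_1$, $P_2$ and $P_1P_2$ for some real SPD $P_1,P_2$ \cite[Theorem 4.2]{AMW}.
\end{enumerate}
\end{proposition}

The second statement appears in \cite{AMW} in terms of singular values; note that $\sigma(P_1P_2)$ consists of the squared singular values of $P_1^{1/2}P_2^{1/2}$.

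\Cref{sec:spec} describes the attainable spectra when $A_{12}$ has full column rank. \Cref{sec:count} proves \eqref{eq:main}, with no rank assumption. \Cref{sec:tri} applies the same method to the comparison of $D_X$ with $L_X$.

\section{Attainable spectra}\label{sec:spec}

In this section $A_{12}$ has full column rank, so $m\ge n$. Let $X=ZZ^T$ be SPD, with $Z$ square. Scaling $A$ symmetrically by $A_{11}^{-1/2}\oplus Z^{-1}$ and rotating the first block shows that $D_X^{-1}A$ is similar to $I_{m-n}\oplus T$, where
\begin{align}\label{eq:T}
T=\begin{bmatrix}I&B^T\\B&C\end{bmatrix},\qquad B\in\R^{n\times n}\text{ invertible},\quad C=C^T.
\end{align}
Here $B$ and $C$ may be any matrices with
\begin{align}\label{eq:cong}
K=ZBB^TZ^T,\qquad S=ZS_TZ^T,\qquad S_T:=C-BB^T.
\end{align}
The matrix $T-I$ is nonsingular and has a zero diagonal block of order $n$, so it has $n$ positive and $n$ negative eigenvalues. Thus $D_X^{-1}A$ has the eigenvalue $1$ with multiplicity $m-n$, and its other eigenvalues form two lists $\lambda^+,\lambda^-\in\R^n$ with
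\begin{align}\label{eq:lists}
\lambda_i^+>1,\qquad \lambda_i^-<1,\qquad\lambda_i^-\neq0 .
\end{align}
Functions of lists are taken entrywise.

\begin{theorem}[Attainable spectra]\label{thm:spec}
Let $A_{12}$ have full column rank, and let $\lambda^\pm$ satisfy \eqref{eq:lists}. The following are equivalent.
\begin{enumerate}
\item[(a)] For some SPD $X$, the eigenvalues of $D_X^{-1}A$ other than $1$ are $\lambda^+$ and $\lambda^-$.
\item[(b)] For some SPD $Y$,
\[
\sigma(Y^{-1}K)=1-\frac1{\lambda^+}\qquad\text{and}\qquad\sigma(Y^{-1}S)=\frac{\lambda^-}{1-\lambda^-}.
\]
\end{enumerate}
If $S$ is positive or negative definite, they are also equivalent to the following.
\begin{enumerate}
\item[(c)] Every $\lambda_i^-$ has the sign of $S$, and
\[
\Big(\log\big|1-1/\lambda^+\big|,\;\log\big|1-1/\lambda^-\big|,\;\log\big|\sigma(S^{-1}K)\big|\Big)
\]
is a Horn triple.
\end{enumerate}
\end{theorem}

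\subsection{Discussion}\label{sec:spec:disc}

In a block-triangular preconditioner, $X$ only has to precondition $S$. By part (b), choosing $X$ in a block-diagonal preconditioner is spectrally equivalent to choosing \emph{one} preconditioner for the \emph{two} matrices $S$ and $K=A_{22}-S$. If $A_{22}=0$ these agree up to sign, which explains why three eigenvalues suffice in that case. Part (c) applies whenever $A$ is SPD or $A_{22}$ is negative semidefinite.

\begin{example}[Combinations of $S$ and $A_{22}$]\label{ex:comm}
Suppose that one congruence diagonalizes $X$, $K$ and $S$, as happens for every linear combination $X$ of $S$ and $A_{22}$. Then the problem splits into $n$ problems of order two, and each eigenvalue of $S^{-1}K$ equals $(1-1/\lambda_i^+)(1/\lambda_i^--1)$ for some $i$. If $S^{-1}K$ has $n$ distinct eigenvalues, there must be $n$ distinct pairs $(\lambda_i^+,\lambda_i^-)$. Hence $\#(D_X^{-1}A)\ge2\sqrt n$, and such blocks cannot achieve \eqref{eq:main}.
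\end{example}

If only the extreme eigenvalues matter, a linear combination can be optimal. Let $\kappa(X)$ be the ratio of the largest to the smallest modulus of an eigenvalue of $D_X^{-1}A$.

\begin{corollary}[Optimal condition number]\label{cor:kappa}
Let $A_{22}$ be negative semidefinite, let $A_{12}$ have full column rank, and let $m>n$. Let $\rho\in(0,1]$ be the spectral radius of $S^{-1}K$. Then
\[
\min_{X\ \mathrm{SPD}}\kappa(X)=\kappa\big(\tfrac12K-A_{22}\big)=\frac{2}{2-\rho}<\kappa(-S).
\]
\end{corollary}

In this class, therefore, the Schur complement never minimizes the condition number, and halving its term $K$ always does.

\subsection{Proofs}\label{sec:spec:proof}

Let $F$ be SPD and $G$ symmetric and nonsingular, both of order $n$, with spectra $f$ and $g$. For $\tau\in[0,1]$, call $(F,G)$, or $(f,g)$, \emph{$\tau$-admissible} if $1+\tau f_ig_j>0$ for all $i,j$. In that case put
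\[
M:=F^{-1}+\tau G,\qquad N:=G^{-1}+\tau F,\qquad\Phi_\tau(F,G):=M^{-1}N .
\]
Then $M$ is SPD and $N=FMG^{-1}$ is symmetric. So the spectrum $\gamma$ of $\Phi_\tau(F,G)$ is real, and
\begin{align}\label{eq:det}
\prod_i\gamma_i\prod_ig_i=\prod_if_i .
\end{align}
Let $\Sigma_\tau$ be the set of triples $(f,g,\gamma)$ obtained in this way, with each list in any order. We show that (a) is a statement about $\Sigma_1$ and that (b) is a statement about $\Sigma_0$, and we then deform one set into the other.

\begin{lemma}[Normal form]\label{lem:normal}
Let $\lambda^\pm$ satisfy \eqref{eq:lists}. For every $T$ of the form \eqref{eq:T} with eigenvalues $\lambda^+,\lambda^-$, there are symmetric $\Lambda_\pm$ with spectra $\lambda^\pm$ such that
\begin{align}
\sigma(S_T^{-1}BB^T)&=\sigma\Big(\Phi_1\big(I-\Lambda_+^{-1},\,\Lambda_-(I-\Lambda_-)^{-1}\big)\Big),\label{eq:nf1}\\
\sigma(S_T^{-1})&=\sigma\Big(-\Phi_1\big(\Lambda_+^{-1},-\Lambda_-\big)\Big).\label{eq:nf2}
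\end{align}
Conversely, for all symmetric $\Lambda_\pm$ with these spectra there is such a $T$. Both pairs of arguments of $\Phi_1$ are $1$-admissible.
\end{lemma}
\begin{proof}
Write $T=V^T\Lambda V$ with $\Lambda=\Lambda_+\oplus\Lambda_-$ and $V$ orthogonal. Let $[V_+;V_-]$ be the first $n$ columns of $V$. The $(1,1)$-block of $V^T\Lambda V$ is $I$ if and only if
\begin{align}\label{eq:iso}
V_+^T(\Lambda_+-I)V_+=V_-^T(I-\Lambda_-)V_- .
\end{align}
A null vector of this common value would be annihilated by both $V_+$ and $V_-$, so the common value is $E^2$ with $E$ SPD. Hence $V_\pm=|\Lambda_\pm-I|^{-1/2}U_\pm E$ with $U_\pm$ orthogonal. Replacing $\Lambda_\pm$ by $U_\pm^T\Lambda_\pm U_\pm$ and $V$ by $(U_+\oplus U_-)^TV$, we may take $U_\pm=I$. The first $n$ and last $n$ columns of $V$ then span the ranges of
\[
W_1=\begin{bmatrix}(\Lambda_+-I)^{-1/2}\\(I-\Lambda_-)^{-1/2}\end{bmatrix},\qquad
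W_2=\begin{bmatrix}(\Lambda_+-I)^{1/2}\\-(I-\Lambda_-)^{1/2}\end{bmatrix},
\]
respectively. Conversely, given $\Lambda_\pm$, any orthogonal $V$ with this property satisfies \eqref{eq:iso}. Then $V^T\Lambda V$ has the form \eqref{eq:T}, where $B$ is invertible because $1$ is not an eigenvalue.

The diagonal blocks of $T^{-1}$ are $I+B^TS_T^{-1}B$ and $S_T^{-1}$. Therefore $B^TS_T^{-1}B$ and $S_T^{-1}$ are similar, respectively, to
\begin{align*}
(W_1^TW_1)^{-1}W_1^T(\Lambda^{-1}-I)W_1&=\big((\Lambda_+-I)^{-1}+(I-\Lambda_-)^{-1}\big)^{-1}(\Lambda_-^{-1}-\Lambda_+^{-1}),\\
(W_2^TW_2)^{-1}W_2^T\Lambda^{-1}W_2&=(\Lambda_+-\Lambda_-)^{-1}(\Lambda_-^{-1}-\Lambda_+^{-1}).
\end{align*}
These are the matrices on the right of \eqref{eq:nf1} and \eqref{eq:nf2}. The first pair is admissible because $0<f_i<1$ and $g_j>-1$, and the second because $\lambda_j^-/\lambda_i^+<1$.
\end{proof}

For sums of matrices, Horn \cite{Horn} used the fact that critical points of the eigenvalue map are reducible. The same turns out to hold for $\Phi_\tau$.

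\begin{lemma}[Critical points are reducible]\label{lem:crit}
Let $(F,G)$ be $\tau$-admissible, with no common invariant subspace other than $0$ and $\R^n$. Assume that $\Phi_\tau(F,G)$ has simple eigenvalues. Then the map
\[
\Omega\mapsto\log\big|\sigma\big(\Phi_\tau(F,e^{\Omega}Ge^{-\Omega})\big)\big|,\qquad\Omega^T=-\Omega,
\]
has a derivative at $\Omega=0$ whose range is $\{x\in\R^n:\sum_ix_i=0\}$.
\end{lemma}
\begin{proof}
By \eqref{eq:det} the range lies in this hyperplane. Let $a\in\R^n$ be orthogonal to the range. We must show that $a$ is constant. Choose $v_i$ with $Nv_i=\gamma_iMv_i$ and $v_i^TMv_j=\delta_{ij}$, and put
\[
P:=\sum_ia_iv_iv_i^T,\qquad Q:=\sum_i\frac{a_i}{\gamma_i}v_iv_i^T .
\]
Both $PM$ and $QN$ map $v_i$ to $a_iv_i$. So they are the same matrix
\begin{align}\label{eq:R}
R:=PF^{-1}+\tau PG=QG^{-1}+\tau QF .
\end{align}
In the direction $\Omega$ we have $\dot M=\tau[\Omega,G]$, $\dot N=[\Omega,G^{-1}]$ and $\dot\gamma_i=v_i^T(\dot N-\gamma_i\dot M)v_i$. Hence
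\[
0=\sum_ia_i\frac{\dot\gamma_i}{\gamma_i}=\tr(Q\dot N-P\dot M)=\tr\Big(\Omega\big([G^{-1},Q]-\tau[G,P]\big)\Big).
\]
The commutators are skew-symmetric and $\Omega$ is arbitrary, so
\begin{align}\label{eq:critical}
G^{-1}Q+\tau PG=QG^{-1}+\tau GP .
\end{align}
Let $W:=PF^{-1}-G^{-1}Q$. Subtracting \eqref{eq:critical} from \eqref{eq:R} gives
\[
W=\tau(QF-GP)=-\tau GWF .
\]
The linear map $W\mapsto W+\tau GWF$ has eigenvalues $1+\tau f_ig_j>0$, so $W=0$. Together with transposition, this gives
\[
PF^{-1}=G^{-1}Q,\qquad F^{-1}P=QG^{-1},\qquad GP=QF,\qquad PG=FQ.
\]
Substituting these in the two expressions \eqref{eq:R}, we find
\[
RF=P+\tau FQF=FR,\qquad GR=Q+\tau GPG=RG .
\]
Every eigenspace of $R$ is therefore invariant under $F$ and $G$. The eigenvalues of $R$ are the $a_i$, so these are all equal.
\end{proof}

Deformation is also the route from products to sums in \cite{AMW}. The argument there is symplectic; here the implicit function theorem is enough.

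\begin{lemma}[Deformation]\label{lem:deform}
\text{ }
\begin{enumerate}
\item If $(f,g)$ is $1$-admissible, then $(f,g,\gamma)\in\Sigma_1$ if and only if $(f,g,\gamma)\in\Sigma_0$.
\item Fix the signs of the entries of $g$ and $\gamma$. In the coordinates $(\log f,\log|g|,\log|\gamma|)$, the set $\Sigma_0$ is a finite union of closed polyhedra.
\end{enumerate}
\end{lemma}
\begin{proof}
With the signs fixed, the triples satisfying \eqref{eq:det}, if there are any, form a hyperplane $\mathcal E$ in these coordinates. Call a point of $\mathcal E$ \emph{generic} if the $\gamma_i$ are distinct and
\[
\prod_{i\in J_1}|\gamma_i|\prod_{i\in J_2}|g_i|\ne\prod_{i\in J_3}f_i\qquad\text{whenever }0<|J_1|=|J_2|=|J_3|<n .
\]
The generic points form the open chambers of a finite arrangement of hyperplanes in $\mathcal E$. We make three observations about points $(f,g,\gamma,\tau)\in\mathcal E\times[0,1]$ with $(f,g)$ $\tau$-admissible.

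\emph{Membership in $\Sigma_\tau$ is a closed condition on such points.} This follows from compactness of the orthogonal group and continuity of eigenvalues.

\emph{It is an open condition at generic points.} Let $F,G$ realize a generic triple. They have no nontrivial common invariant subspace, since \eqref{eq:det} for their restrictions would contradict genericity. Regard $\tau$ and the eigenvalues $f,g$ as parameters, keep the eigenvectors of $F$ fixed, and rotate those of $G$. By \Cref{lem:crit} and the implicit function theorem, all nearby points are realized.

\emph{Generic triples are dense in $\Sigma_\tau$.} The discriminant of the characteristic polynomial of $\Phi_\tau(F,G)$ is a rational function of $(F,G)$. It is not identically zero, since $\Phi_\tau(F,G)=FG^{-1}$ for diagonal matrices. After an arbitrarily small perturbation we may thus assume that $\Phi_\tau(F,G)$ and $F$ have simple eigenvalues, and that $G$ has no zero entry in an orthonormal eigenbasis of $F$. Then \Cref{lem:crit} applies, and small rotations of $G$ move $\log|\gamma|$ over a relatively open subset of the hyperplane \eqref{eq:det}. The nongeneric values lie in finitely many proper affine subspaces of that hyperplane, so they can be avoided.

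By the first two observations, membership is locally constant at generic points. A $1$-admissible pair is $\tau$-admissible for all $\tau\in[0,1]$, so part 1 holds for generic triples. It extends to all triples by density and closedness, because $1$-admissibility is an open condition. Likewise, $\Sigma_0$ contains every chamber that it meets. By density and closedness it is the union of the closures of those chambers.
\end{proof}

\begin{proof}[Proof of \Cref{thm:spec}]
Put $f=1-1/\lambda^+$, $g=\lambda^-/(1-\lambda^-)$ and $\gamma=\sigma(S^{-1}K)$. By simultaneous diagonalization, a pair $(K',S')$ with $K'$ SPD and $S'$ symmetric and nonsingular is congruent to $(K,S)$ if and only if $\sigma(S'^{-1}K')=\gamma$.

By \eqref{eq:cong}, statement (a) therefore says that some $T$ of the form \eqref{eq:T} has eigenvalues $\lambda^\pm$ and satisfies $\sigma(S_T^{-1}BB^T)=\gamma$. By \eqref{eq:nf1}, this means $(f,g,\gamma)\in\Sigma_1$.

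Writing $Y=ZZ^T$, statement (b) says that $(K,S)$ is congruent to a pair $(F,G)$ with spectra $f$ and $g$. As $\Phi_0(F,G)=FG^{-1}$, this means $(f,g,\gamma)\in\Sigma_0$. So (a) and (b) are equivalent by \Cref{lem:deform}.

If $S$ is definite, then $(f,g,\gamma)\in\Sigma_0$ means that $g$ has the sign of $S$ and that $|\gamma|$ is the spectrum of a product of SPD matrices with spectra $f$ and $1/|g|$. By \Cref{prop:horn}, this is (c).
\end{proof}

\begin{proof}[Proof of \Cref{cor:kappa}]
Given $X$, let $\kappa=\kappa(X)$, $b=\max_i\lambda_i^+$ and $x=\max(1,\max_i1/|\lambda_i^-|)$. Since $1$ is an eigenvalue, $\kappa\ge bx$. The matrix $Y$ of \Cref{thm:spec} satisfies $K\preceq(1-1/b)Y$ and $Y\preceq-(1+x)S$. Hence
\[
\rho\le(1-x/\kappa)(1+x).
\]
If $\kappa\le3$, the right side decreases for $x\ge1$, so $\rho\le2(1-1/\kappa)$. Thus $\kappa\ge2/(2-\rho)$, and this bound is trivial if $\kappa>3$.

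Eliminating the first block shows that $\lambda^\pm$ are the roots of
\[
\det\big(\lambda(\lambda-1)X-(\lambda-1)S-\lambda K\big)=0.
\]
After a congruence, $S=-I$ and $K=\diag(k_i)$ with $\max_ik_i=\rho$. For $X=\frac12K-A_{22}=I-\frac12K$ the roots are $-1$ and $2/(2-k_i)$, so the bound is attained. For $X=-S$ they solve $\lambda^2-k_i\lambda-1=0$. Then $\kappa=b^2=1+\rho b>1+\rho\ge2/(2-\rho)$.
\end{proof}

\section{Optimal iteration counts}\label{sec:count}

We now drop the rank assumption. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}[Optimal termination]\label{thm:count}
For every matrix \eqref{eq:A},
\[
\mu(A)\le\min\Big\{\log_\varphi n+9,\;\;\log_2n+12\sqrt{\log_2n}+62\Big\}.
\]
For every $n$ there are matrices \eqref{eq:A} with $m=n$ and
\[
\mu(A)\ge\log_2(n+1)+1 .
\]
These can be taken SPD and arbitrarily close to $I$. They can also be taken with $A_{22}$ negative definite and arbitrarily close to $I\oplus(-I)$.
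\end{theorem}

\subsection{Discussion}\label{sec:count:disc}

No choice of SPD $(2,2)$-block restores an iteration count independent of $n$, even for weakly coupled systems. On the other hand, the optimal count is exponentially smaller than the worst-case count for the Schur complement. For $n=10^6$, the Schur complement can leave two million distinct eigenvalues, and every block in \Cref{ex:comm} leaves at least $2000$ when $S^{-1}K$ has simple spectrum. The largest value of $\mu(A)$ lies between $21$ and $37$. The first upper bound is the better one at any realistic size, while the second identifies the leading constant.

The proof reduces the problem to the following quantity, defined for a real symmetric matrix $H$:
\[
d(H):=\min\big\{\#(H_1)+\#(H_2)\;:\;H=H_1+H_2,\ H_1,H_2\text{ real symmetric}\big\}.
\]
We show that its largest value in order $n$ is $\log_2n+O(\sqrt{\log n})$. The closest problem we know is that of writing a Hermitian matrix as a linear combination of orthogonal projections. There four terms always suffice, by a theorem of Nakamura, and three do not; see \cite{Rab}. The counterexamples in \cite{Rab}, like ours, have eigenvalue gaps on many different scales.

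\subsection{Proofs}\label{sec:count:proof}

Note that $d(H)$ is unchanged by orthogonal similarity, by a change of sign, and by adding a multiple of $I$. For a nonsingular symmetric $\Gamma$, define its multiplicative counterpart
\[
d^\times(\Gamma):=\min\big\{\#(F)+\#(F^{1/2}\Gamma F^{1/2})\;:\;F\text{ SPD}\big\}.
\]
Equivalently, $d^\times(\Gamma)$ is the least value, over all $(f,g,\sigma(\Gamma^{-1}))\in\Sigma_0$, of the number of distinct entries of $f$ plus that of $g$.

\begin{lemma}[Reduction]\label{lem:reduce}
If $A_{12}$ is square and invertible, then $\mu(A)=d^\times(K^{-1/2}SK^{-1/2})$. If $\Gamma$ is positive or negative definite, then $d^\times(\Gamma)=d(\log|\Gamma|)$.
\end{lemma}
\begin{proof}
Multiplying an SPD matrix $Y$ by a large scalar puts $\sigma(Y^{-1}K)$ in $(0,1)$ and $\sigma(Y^{-1}S)$ in $(-1,1)$, without changing multiplicities. These spectra then come from lists \eqref{eq:lists} as in \Cref{thm:spec}(b). Hence $\mu(A)$ is the minimum of $\#(Y^{-1}K)+\#(Y^{-1}S)$ over all SPD $Y$. Substituting $F=K^{1/2}Y^{-1}K^{1/2}$ gives the first claim. The second follows from part 2 of \Cref{prop:horn}.
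\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If $H$ has eigenvalues $h_i=(n+1)^{-i}$, $1\le i\le n$, then $d(H)\ge\log_2(n+1)+1$.
\end{lemma}
\begin{proof}
Write $H=H_1-H_2$ with $\#(H_1)+\#(H_2)=d(H)$, and let $\alpha,\beta$ be the nonincreasing spectra of $H_1,H_2$. Cut $\{1,\dots,n\}$ wherever $\alpha$ or $\beta$ drops. This gives $p\le d(H)-1$ intervals, which we number so that their lengths satisfy $\ell_1\le\dots\le\ell_p$. On the $j$th interval both lists are constant; let $c_j$ be the value of $\alpha_i-\beta_i$ there. Weyl's inequality $\alpha_{i+\ell-1}\le\beta_i+h_\ell$, applied to the ends of that interval, gives $c_j\le h_{\ell_j}$.

Let $0\le t<p$ and $r=\ell_1+\dots+\ell_t$. By the Lidskii--Wielandt inequality \cite[(4)]{Fulton}, any $r$ of the differences $\alpha_i-\beta_i$ sum to at most $h_1+\dots+h_r$. All $n$ of them sum to $\tr H$. Therefore
\[
h_{r+1}\le\sum_{i>r}h_i\le\sum_{j>t}\ell_jc_j\le n\,h_{\ell_{t+1}} .
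\]
This forces $\ell_{t+1}\le r+1$. By induction $\ell_1+\dots+\ell_t\le2^t-1$ for all $t\le p$, and so $n\le2^p-1$.
\end{proof}

For the upper bounds, let $\omega_k\in\R^n$ consist of $k$ ones followed by zeros. A nonincreasing list $h$ with $h_n=0$ equals $\sum_{k<n}(h_k-h_{k+1})\omega_k$. By convexity of the Horn cone, a single pattern of multiplicities that works for each $\omega_k$ will work for $h$.

\begin{lemma}[Fibonacci bound]\label{lem:fib}
Every symmetric $H$ of order $n$ has $d(H)\le\log_\varphi n+2$.
\end{lemma}
\begin{proof}
Let $b_1=b_2=1,\ b_3=2,\dots$ be the Fibonacci numbers, and choose $p\ge1$ with $b_{p+1}\le n<b_{p+2}$. Then $p\le\log_\varphi n+1$. Cut $\{1,\dots,n\}$ into consecutive intervals of lengths $\ell_t=b_t$ for $t<p$ and $\ell_p=n-b_{p+1}+1\le b_p$.

We claim that each $k\in\{0,\dots,n\}$ equals $\sum_tw_t\ell_t$ for some $w\in\{0,1\}^p$ with $w_1\le w_2\ge w_3\le\cdots$. The substitution $w\mapsto1-w$ shows that this claim is equivalent to the one with all inequalities reversed. It is clear for $p\le2$. In the induction step we may assume that the last inequalities read $w_{p-2}\le w_{p-1}\ge w_p$. Taking $w_p=0$ gives all $k\le b_{p+1}-1$. Taking $w_{p-1}=w_p=1$ gives all $k$ from $\ell_p+b_{p-1}\le b_{p+1}$ up to $n$. This proves the claim.

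The list equal to $w_t$ on the $t$th interval is a permutation of $\omega_k$. It rises only at odd-numbered cuts and falls only at even-numbered cuts. So it equals $\alpha^{(k)}-\beta^{(k)}$ for nonincreasing lists, where $\alpha^{(k)}$ drops only at even cuts and $\beta^{(k)}$ only at odd cuts. Diagonal matrices show that $(\beta^{(k)},\omega_k,\alpha^{(k)})$ is a Horn triple.

Shift $H$ so that its ordered spectrum $h$ has $h_n=0$. A nonnegative combination of these triples is then a Horn triple $(\beta,h,\alpha)$, in which $\alpha$ and $\beta$ have at most $p-1$ drops in total. Hence $d(H)\le p+1$.
\end{proof}

We will use two elementary facts. The first turns asymptotic multiplicities into exact ones.
\begin{itemize}
\item[(R)] Let $\mathcal P$ be a finite union of closed polyhedra. If $x+tv+o(1)\in\mathcal P$ as $t\to\infty$, then $x+tv\in\mathcal P$ for all large $t$.
\end{itemize}
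Indeed, one of the polyhedra contains the given points along a sequence $t\to\infty$. For each of its defining inequalities $\psi\ge c$, with $\psi$ linear, either $\psi(v)>0$, or $\psi(v)=0$ and $\psi(x)\ge c$.

Call a subspace \emph{scalar} for $H$, with value $c$, if the compression of $H$ to it is $cI$. The second fact is the usual pairing argument for higher-rank numerical ranges \cite{CKZ}.
\begin{itemize}
\item[(P)] Take $2k$ orthonormal eigenvectors of $H$, half with eigenvalues at least $c$ and half with eigenvalues at most $c$. Their span contains a scalar subspace of dimension $k$ and value $c$.
\end{itemize}
To see this, pair the two halves and choose a unit vector with Rayleigh quotient $c$ in each of the $k$ planes.

\begin{lemma}[Diagonal blocks]\label{lem:blocks}
If $H$ is a symmetric block matrix with diagonal blocks $H_{11},\dots,H_{qq}$, then $d(H)\le q+\sum_j\#(H_{jj})$.
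\end{lemma}
\begin{proof}
Let $J=I\oplus2I\oplus\dots\oplus qI$, partitioned like $H$. By first-order perturbation theory, the eigenvalues of $tJ+H$ are $tj+\sigma(H_{jj})+o(1)$, $1\le j\le q$, as $t\to\infty$. The Horn triples, with lists in any order, form a finite union of closed polyhedra. By (R), for large $t$ the lists $\sigma(tJ)$, $\sigma(H)$ and $\bigcup_j(tj+\sigma(H_{jj}))$ form a Horn triple.
\end{proof}

\begin{lemma}[Repeated extreme eigenvalues]\label{lem:flat}
Let $r\ge1$ be an integer and let $H$ be symmetric of order $n\ge6r$. Suppose that its $3r$ largest eigenvalues are equal, and so are its $3r$ smallest. Then $\R^n$ is an orthogonal sum of at most $6+\lceil\log_2(n/r)\rceil$ scalar subspaces.
\end{lemma}
\begin{proof}
We first show that, for $2r\le k\le3r$, there are six orthogonal projections of rank $r$ on $\R^k$ whose sum is a multiple of $I$. The construction is a variant of spectral tetris \cite{CFMWZ}. Divide $[0,3r)$ into consecutive half-open intervals $C_1,\dots,C_k$ of length $3r/k\in[1,3/2]$. For $a=1,\dots,3r$, define unit vectors $u_a,u_a'\in\R^k$ by
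\[
(u_a)_i=\big|[a-1,a)\cap C_i\big|^{1/2},\qquad(u_a')_i=(-1)^i(u_a)_i,
\]
where $|\cdot|$ denotes length. Each is supported on at most two adjacent coordinates, so
\[
\sum_a\big(u_au_a^T+u_a'u_a'^T\big)=\frac{6r}{k}I .
\]
Vectors whose indices $a$ differ by at least three have disjoint supports. Grouping the $u_a$, and separately the $u_a'$, by the residue of $a$ modulo three gives six orthonormal families of size $r$, as required.

Now fix a list of ranks with sum $n$. It consists of six copies of $r$, followed by $r,2r,4r,\dots$, with the last term reduced to make the total correct. The second group has at most $\lceil\log_2(n/r)\rceil$ terms. Its subset sums run from $0$ to $n-6r$ with gaps of at most $r$. So every $k\in[3r,n-3r]$ is such a subset sum plus an integer in $[2r,3r]$. By the first step, every orthogonal projection of rank $k$ on $\R^n$ is then a nonnegative combination of orthogonal projections with the listed ranks, where unused terms receive weight zero.

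Shift $H$ so that its smallest eigenvalue is zero. Its spectrum is then a nonnegative combination of the $\omega_k$ with $3r\le k\le n-3r$. The convexity in \Cref{prop:horn} extends to any number of summands, by applying it to successive partial sums. Hence $H=\sum_jc_jU_jU_j^T$, where $c_j\ge0$ and the $U_j$ have orthonormal columns and the listed ranks. The matrix $U=[\sqrt{c_1}U_1,\sqrt{c_2}U_2,\dots]$ is square. So $H=UU^T$ is orthogonally similar to $U^TU$, whose diagonal blocks are $c_jI$.
\end{proof}

If each scalar subspace is used as a separate block in \Cref{lem:blocks}, it costs two eigenvalues. To halve that cost, we arrange for most of these subspaces to be uncoupled, so that many of them can share one block.

\begin{lemma}[Sharp upper bound]\label{lem:sharp}
Every symmetric $H$ of order $n$ has $d(H)\le\log_2n+12\sqrt{\log_2n}+55$.
\end{lemma}
\begin{proof}
Since $d(H)\le n+1$, we may assume $n\ge24$. Let $s=\lceil2\sqrt{\log_2n}\,\rceil$ and $r_e=2^{es}$, and let $E\ge0$ be the largest integer with $24r_E\le n$. Number an orthonormal eigenbasis of $H$ by decreasing eigenvalue, and call $\min(i,n+1-i)$ the \emph{depth} of the $i$th vector.

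For $0\le e\le E$, let $\mathcal B_e^+$ be spanned by the eigenvectors with $6r_e<i\le12r_e$, and $\mathcal B_e^-$ by those with $6r_e<n+1-i\le12r_e$. By (P) there are orthogonal decompositions $\mathcal B_e^\pm=\mathcal Z_e^\pm\oplus\mathcal Y_e^\pm$, where $\mathcal Z_e^\pm$ is scalar of dimension $3r_e$, and its value $c_e^\pm$ is a median of the eigenvalues on $\mathcal B_e^\pm$. For $0\le e<E$, let $\mathcal M_e$ be spanned by the eigenvectors with depth in $(12r_e,6r_{e+1}]$. Define $\mathcal M_{-1}$ by depth at most $6$, and $\mathcal M_E$ by depth greater than $12r_E$. Then $\R^n$ is the orthogonal sum of the spaces
\[
\mathcal V_e:=\mathcal Z_e^+\oplus\mathcal Z_e^-\oplus\mathcal M_e\oplus\mathcal Y_{e+1}^+\oplus\mathcal Y_{e+1}^-,\qquad-1\le e\le E,
\]
in which undefined summands are omitted. We have $\dim\mathcal V_{-1}=18$, and $\dim\mathcal V_e\le24r_{e+1}$ for $e\ge0$.

Let $e\ge0$. The summands of $\mathcal V_e$ involve disjoint sets of eigenvectors, so the compression of $H$ to $\mathcal V_e$ is block diagonal. Its eigenvalues on the last three summands lie in $[c_e^-,c_e^+]$. Thus \Cref{lem:flat} applies with $r=r_e$. It splits $\mathcal V_e$ into scalar subspaces $\mathcal V_{e,j}$, some possibly zero, with
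\[
1\le j\le6+\lceil\log_2(24\cdot2^s)\rceil=s+11 .
\]

If $|e-e'|\ge2$, then $\mathcal V_e$ and $\mathcal V_{e'}$ involve disjoint sets of eigenvectors, so $H\mathcal V_e\perp\mathcal V_{e'}$. For each $j$, form one block from the $\mathcal V_{e,j}$ with $e$ even and one from those with $e$ odd. The compression of $H$ to such a block has at most one distinct eigenvalue for each $e$ involved. Take $\mathcal V_{-1}$ as one more block. \Cref{lem:blocks} gives
\[
d(H)\le\big(2(s+11)+1\big)+(E+1)(s+11)+18=Es+11E+3s+52 .
\]
Finally, $Es\le\log_2n$, $E\le\frac12\sqrt{\log_2n}$ and $s\le2\sqrt{\log_2n}+1$.
\end{proof}

It remains to allow an indefinite Schur complement and a rank-deficient $A_{12}$.

\begin{lemma}[Indefinite matrices]\label{lem:indef}
If $\Gamma$ is symmetric, nonsingular and indefinite, then $d^\times(\Gamma)\le d^\times(\Gamma')+2$ for some SPD $\Gamma'$ of smaller order.
\end{lemma}
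\begin{proof}
Changing sign if necessary, assume that the number $k$ of negative eigenvalues is at most the number of positive ones. Let $c$ be the largest negative eigenvalue. By (P), after an orthogonal similarity the leading block of $\Gamma$ is $cI_k$. Its Schur complement $\Gamma'$ is SPD, by additivity of inertia. Let $F'$ attain $d^\times(\Gamma')$, and put
\[
G'=F'^{1/2}\Gamma'F'^{1/2},\qquad F_t=I_k\oplus e^{-t}F',\qquad G_t=F_t^{1/2}\Gamma F_t^{1/2}.
\]
As $t\to\infty$, we have $G_t\to cI_k\oplus0$ and $e^{-t}G_t^{-1}\to0\oplus G'^{-1}$. So the $k$ negative eigenvalues of $G_t$ tend to $c$, and its positive eigenvalues are $e^{-t}\sigma(G')(1+o(1))$. The triple $(\sigma(F_t),\sigma(G_t),\sigma(\Gamma^{-1}))$ lies in $\Sigma_0$. By (R) and part 2 of \Cref{lem:deform}, for large $t$ it stays in $\Sigma_0$ when $\sigma(G_t)$ is replaced by $\sigma(cI_k\oplus e^{-t}G')$.
\end{proof}

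\begin{lemma}[Rank-deficient coupling]\label{lem:rank}
Either $\mu(A)\le5$, or $\mu(A)\le\mu(A')+5$ for a matrix $A'$ of the form \eqref{eq:A} whose off-diagonal blocks are invertible and of order at most $n$.
\end{lemma}
\begin{proof}
We claim that $(K,S)$ is congruent to a direct sum of a pair with SPD first member, possibly absent, and copies of
\[
(0,\pm1)\qquad\text{and}\qquad\left(\begin{bmatrix}1&0\\0&0\end{bmatrix},\begin{bmatrix}0&1\\1&0\end{bmatrix}\right).
\]
Suppose $K$ is singular. If some $u\in\ker K$ has $u^TSu\ne0$, split off $u$ along its $S$-orthogonal complement. Otherwise the bilinear form $S$ vanishes on $\ker K$. For $0\ne u\in\ker K$ we can then solve $Kw=Su$, and $w^TSu=w^TKw>0$. Scale $u$ and $w$ to make this number one, and add a multiple of $u$ to $w$ so that $w^TSw=0$. On the span of $w,u$ we obtain the second pair. Its $S$-orthogonal complement is also $K$-orthogonal to it, since $Kw=Su$ and $Ku=0$. The claim follows by induction.

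Block-diagonal congruences preserve $\mu$. Once $A_{11}=I$, the block $A_{21}$ is determined by $K$ up to an orthogonal factor on the right. So we may assume that $A$ is a direct sum, compatible with its partition, of a matrix $A'$ as in the statement, scalars $\pm1$, and copies of one fixed matrix of order three. Choose $X$ optimally on $A'$, if present, and as the identity elsewhere. The summands other than $A'$ contribute at most five distinct eigenvalues.
\end{proof}

\begin{proof}[Proof of \Cref{thm:count}]
By \Cref{lem:rank,lem:reduce,lem:indef}, we have $\mu(A)\le d(H)+7$ for some symmetric $H$ of order at most $n$. The upper bounds follow from \Cref{lem:fib,lem:sharp}.

For the lower bound, take $H$ from \Cref{lem:lower}, let $B=\varepsilon e^{H/2}$ with $\varepsilon>0$ small, and set
\[
A=\begin{bmatrix}I&B\\B&B^2\pm I\end{bmatrix}.
\]
Then $S=\pm I$ and $K=\varepsilon^2e^H$, so $\mu(A)=d(H)$ by \Cref{lem:reduce}. With the upper sign $A$ is SPD, and with the lower sign $A_{22}$ is negative definite. As $\varepsilon\to0$, $A$ tends to $I\oplus(\pm I)$.
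\end{proof}

\section{An application: diagonal versus triangular preconditioning}\label{sec:tri}

The matrix $L_X^{-1}A$ is block upper triangular with diagonal blocks $I$ and $X^{-1}S$. The experiments in \cite{SO} show that, for $A_{22}\ne0$, the ratio of block-diagonal to block-triangular iteration counts varies widely with $X$. The next result gives all the constraints that link the two spectra.

\begin{theorem}[Compatible spectra]\label{thm:tri}
Let $\lambda^\pm$ satisfy \eqref{eq:lists}, and let $\theta\in\R^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are a matrix \eqref{eq:A} with $A_{12}$ of full column rank and an SPD $X$ such that $\sigma(X^{-1}S)=\theta$ and the eigenvalues of $D_X^{-1}A$ other than $1$ are $\lambda^+$ and $\lambda^-$.
\item[(b)] $\theta=\sigma(\Lambda_+\Lambda_-)$ for some real symmetric $\Lambda_\pm$ with spectra $\lambda^\pm$.
\end{enumerate}
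In (a) one may take $m=n$.
\end{theorem}
\begin{proof}
Both statements force $\theta_i\ne0$. By \eqref{eq:cong}, (a) holds if and only if some $T$ of the form \eqref{eq:T} has eigenvalues $\lambda^\pm$ and $\sigma(S_T)=\theta$; given such a $T$, take $A=T$ and $X=I$. By \eqref{eq:nf2}, this means that $(1/\lambda^+,-\lambda^-,-1/\theta)\in\Sigma_1$. By \Cref{lem:deform} we may replace $\Sigma_1$ by $\Sigma_0$. Since $-\Phi_0(\Lambda_+^{-1},-\Lambda_-)=(\Lambda_-\Lambda_+)^{-1}$, the resulting statement is (b).
\end{proof}

\begin{example}[Block-diagonal preconditioning can terminate first]
Let $n$ be even. Let $\Lambda_+$ be a direct sum of copies of $\diag(2,4)$. Let $\Lambda_-$ be a direct sum of copies of $\diag(1/2,1/4)$, conjugated by rotations through distinct angles $\vartheta_j\in(0,\pi/2)$. The $j$th block of $\Lambda_+\Lambda_-$ has determinant one and trace $2+\frac12\sin^2\vartheta_j$, so the product has $n$ distinct eigenvalues. \Cref{thm:tri} gives SPD matrices $A$ and $X$ for which CG preconditioned with $D_X$ terminates within four iterations. With the same diagonal blocks, GMRES preconditioned with $L_X$ needs at least $n$ iterations to terminate for some right-hand side.
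\end{example}

\section{Conclusions}\label{sec:conc}

For symmetric systems with an exact SPD $(1,1)$-block, the best SPD $(2,2)$-block depends on the criterion. For finite termination, the optimal worst-case count is $(1+o(1))\log_2n$, and no linear combination of $S$ and $A_{22}$ comes close to it. For the condition number, $\frac12K-A_{22}$ is optimal on the saddle-point class of \Cref{cor:kappa}. Both results come from \Cref{thm:spec}, by which a block-diagonal preconditioner must in effect precondition $S$ and $A_{22}-S$ at once.

\Cref{thm:count} is an existence theorem in exact arithmetic. Its blocks depend on the full eigendecomposition of $(K,S)$, and we claim no bound on their cost or conditioning. Its lower bound concerns exact termination, and does not limit convergence to a fixed tolerance. Whether the error term in \eqref{eq:main} can be reduced to $O(1)$ remains open.

\end{document}
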